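\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mL}{\mathscr{L}}
\newcommand{\tL}{\widetilde{\mathscr{L}}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\MT}{\mathcal{M}_T}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SBIC}{\mathrm{SBIC}}
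\newcommand{\toP}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\bf A Short Proof of the Oracle Properties of\\
Subbagging Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the $\sqrt N$-consistency,
selection consistency and asymptotic normality of the regularized subbagging
estimator of Li, Liang and Zou (2025). The proof combines one deterministic
inequality for a single subsample with a count of how often each observation is
drawn. It needs neither $U$-statistic theory nor a bias expansion, and it uses
three derivatives and second moments in place of four derivatives and fourth
moments. The original statement requires two corrections, each of which we
justify by a counterexample. The limiting covariance must be the sandwich matrix
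of the true model, which in general is not a block of the full sandwich matrix.
In addition, the parameter space and the loss cannot both be arbitrary; it
suffices that one of them is convex. The consistency of the subbagging Bayesian
information criterion follows in a few more lines.
\end{abstract}

\noindent{\it Keywords:} Adaptive LASSO, Least-Squares Approximation, Oracle
Properties, Random Weights, Subsample Aggregation.

\section{Introduction}\label{sec:intro}

When a dataset of size $N$ does not fit into memory, one can fit a model to $m$
random subsamples of size $k$ and combine the fits. This strategy is known as
subbagging \citep{BY02}. Its analysis faces two difficulties. The subsamples
overlap, so the fits are dependent. Moreover, each fit has an error of order
$k^{-1/2}$, whereas their aggregate must be described up to an error of smaller
order than $N^{-1/2}$.

The literature treats the dependence through incomplete $U$-statistics of
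growing order; see \citet{MH16} and \citet{PCM19}. For parameter estimation,
\citet{ZLLW21} proved a central limit theorem for such statistics and combined
it with a second-order stochastic expansion of the subsample estimators, which
has an explicit bias term. When $km/N$ has a finite limit, their result assumes
fourth moments, even for the sample mean.

\citet{LLZ25} extended subbagging to variable selection. They average the
least-squares approximations \citep{WL07} of the subsample losses and add an
adaptive LASSO penalty \citep{Zou06}, as \citet{ZLW21} had done for disjoint
blocks of data. Their main result, Theorem~1, asserts $\sqrt N$-consistency,
selection consistency and asymptotic normality. As outlined in their main text,
their theory builds on \citet{ZLLW21}. It assumes the four derivatives and
fourth moments used for higher-order expansions, and includes lemmas on the bias
and limit law of a subsample estimator and on the limit law of the averaged
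estimator. (Our comparison is based on that outline and on \citealp{ZLLW21};
we have not seen the supplement of \citealp{LLZ25}.)

In this article, we prove the theorem from Taylor's formula, the inequalities of
Markov and Chebyshev, and characteristic functions. The proof has three steps.

Step 1: We expand the gradient of a subsample loss around its own minimizer.
This produces exactly the product of Hessian and estimation error that appears
in the subbagging loss. On \emph{every} subsample, the remainder is at most a
constant times the squared norm of one centered sample mean. Its expectation is
therefore $O(1/k)$, and this bound survives averaging whatever the number and
the overlap of the subsamples.

Step 2: The leading term is a weighted sum of the $N$ independent scores, the
weights being the numbers of times the observations are drawn. We condition on
these weights. The variance inflation factor of subbagging then appears as the
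normalized second moment of a binomial variable.

Step 3: One comparison of objective values and one first-order condition give
all three assertions.

Each step has precedents. The cancellation behind Hessian weighting underlies
\citet{LX11} and \citet{ZLW21}. \citet{ZDW13} bound averaged $M$-estimators by
expanding on a good event and using compactness elsewhere, under higher moment
conditions. \citet{Kuc18} develops local deterministic inequalities for
$M$-estimators, and our covering argument is that of \citet{Wald49}. Viewing
resampling as random weighting is standard for the bootstrap \citep{PW93}, and
the limit theorem for fixed weights is classical \citep{HS67}. Step~3 is the
usual argument of \citet{Zou06} and \citet{WL07}. Our contribution is the global
form of the inequality in Step~1 and its combination with Step~2, which together
replace the higher-order expansion and the $U$-statistic theory.

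The theorem cannot be proved exactly as printed, because it is false in two
respects. Its covariance formula fails already for linear regression with two
correlated covariates. Its convergence rate can fail if neither the parameter
space nor the loss is convex. We prove the corrected theorem for the whole
original range of subsample sizes, subsample numbers and penalties.

Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory}
states the results. Section~\ref{sec:examples} gives the two counterexamples,
and Section~\ref{sec:conclusion} concludes. The conditions are listed in the
Appendix, and the complete proofs follow in the supplementary material at the
end of this article.

\section{Subbagging Variable Selection}\label{sec:method}

Let $\bz_i=(y_i,\bx_i^\top)^\top$, $i=1,\dots,N$, be independent copies of
$\bz$. Let $\mL(\bb;\bz)$ be a loss function on a compact parameter space
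$\mB\subset\mathbb R^p$, where $p$ is fixed, and let $\bb_0$ minimize its
expectation. Independently of the data and of each other, draw $m=m_N$ uniformly
distributed subsets $s^{(1)},\dots,s^{(m)}$ of $\{1,\dots,N\}$, each of size
$k=k_N$. Denote their list by $\mS$; sums over $\mS$ count repetitions. For each
subsample $s$, define
\[
\mL_s(\bb)=\frac1k\sum_{i\in s}\mL(\bb;\bz_i),\qquad
\tb_s\in\underset{\bb\in\mB}{\arg\min}\ \mL_s(\bb),\qquad
H_s=\nabla^2\mL_s(\tb_s).
\]
The subbagging loss function and the regularized subbagging estimator of
\citet{LLZ25} are
\begin{gather}
\tL(\bb)=\frac1m\sum_{s\in\mS}(\bb-\tb_s)^\top H_s(\bb-\tb_s),\nonumber\\
\hb\in\underset{\bb}{\arg\min}
\Big\{\tL(\bb)+\lambda\sum_{j=1}^pw_j|\beta_j|\Big\}.\label{eq:est}
\end{gather}
Any measurable choice of minimizers is allowed, and the minimum in
\eqref{eq:est} may be taken over $\mB$ or over $\mathbb R^p$. In the latter case
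it exists with probability tending to one, and $\hb$ is arbitrary otherwise. The
penalties $\lambda w_j$ are nonnegative and may depend on the data and on $\mS$
in any way. An infinite penalty forces $\hat\beta_j=0$.

To display the quantities that matter, put $\Delta_s=\tb_s-\bb_0$ and
$g_s=\nabla\mL_s(\bb_0)$, and let
\[
\bar H=\frac1m\sum_{s\in\mS}H_s,\qquad
\bar U=\frac1m\sum_{s\in\mS}H_s\Delta_s,\qquad
\bar g=\frac1m\sum_{s\in\mS}g_s.
\]
Expanding the square gives the identity
\begin{equation}\label{eq:quad}
\tL(\bb_0+\bu)-\tL(\bb_0)=\bu^\top\bar H\bu-2\bu^\top\bar U.
\end{equation}
Hence it suffices to find the limits of $\bar H$ and $\sqrt N\,\bar U$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Oracle Properties of the Regularized Subbagging Estimator}

We first fix the notation. The nonzero coordinates of $\bb_0$ are indexed by
$\MT=\{1,\dots,p_0\}$, where $0<p_0<p$. The superscript $(\MT)$ extracts the
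corresponding subvector or principal submatrix, and $(-\MT)$ extracts the
complementary subvector. Let $V=\E\{\nabla^2\mL(\bb_0;\bz)\}$,
$\Sigma=\Var\{\nabla\mL(\bb_0;\bz)\}$ and
\[
\Psi=\big(V^{(\MT)}\big)^{-1}\,\Sigma^{(\MT)}\,\big(V^{(\MT)}\big)^{-1}.
\]
Finally, set $a_w=\max_{j\le p_0}\lambda w_j$, $b_w=\min_{j>p_0}\lambda w_j$ and
$1/\infty=0$.

\begin{theorem}\label{tm:1}
Suppose that Conditions (C0)--(C4) in the Appendix hold, and that $k/N\to0$,
$k/\sqrt N\to\infty$ and $km/N\to\alpha\in(0,\infty]$ as $N\to\infty$.

(1) ($\sqrt N$-Consistency) If $\sqrt Na_w\toP0$, then
$\hb-\bb_0=O_\rP(N^{-1/2})$.

(2) (Selection Consistency) If also $\sqrt Nb_w\toP\infty$, then
$\rP\big(\hb^{(-\MT)}=\bo\big)\to1$.

(3) (Asymptotic Normality) Under the assumptions of (2),
\[
\sqrt N\Big(\hb^{(\MT)}-\bb_0^{(\MT)}\Big)\tod
\mathcal N\Big(\bo,\Big(1+\frac1\alpha\Big)\Psi\Big).
\]
\end{theorem}

The matrix $\Psi$ is the sandwich covariance of the full sample estimator fitted
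to the true model alone. Thus (3) is the oracle property that \citet{LLZ25}
describe, with their inflation factor $1+1/\alpha$. Their fourth derivative and
their fourth moment condition (C5) are not needed. The following remarks explain
the two other differences from their statement.

\begin{remark}\label{rm:cov}
\citet{LLZ25} state (3) with $\Psi^*=(V^{-1}\Sigma V^{-1})^{(\MT)}$ in place of
$\Psi$. By Theorem~\ref{tm:1}, their formula holds if and only if $\Psi^*=\Psi$.
Partition $V$ into blocks $V_{11},V_{12},V_{21},V_{22}$ according to $\MT$ and
its complement. Then $\Psi^*=\Psi$ whenever $V_{12}=0$, as in their simulations,
where the covariates are independent and centered. If $\Sigma=cV$, as for a
correctly specified likelihood, then $\Psi=cV_{11}^{-1}$ and
$\Psi^*=c(V_{11}-V_{12}V_{22}^{-1}V_{21})^{-1}$, so that $V_{12}=0$ is also
necessary. The form $V_{11}^{-1}$ agrees with the oracle covariance obtained by
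\citet{ZLW21} for disjoint blocks.
\end{remark}

\begin{remark}\label{rm:convex}
Condition (C0) asks that either $\mB$ or the loss be convex. It covers linear,
logistic and Poisson regression on any compact parameter space, and nonconvex
losses on a convex one. \citet{ZLW21} assume a convex parameter space
explicitly. \citet{LLZ25} list no such condition, but
Section~\ref{sec:ex2} shows that it cannot simply be omitted.
\end{remark}

\subsection{Subbagging Bayesian Information Criterion}

The same tools give the second theorem of \citet{LLZ25}. As they do, let
$\tb=m^{-1}\sum_{s\in\mS}\tb_s$ and $w_j=|\tilde\beta_j|^{-\gamma}$ with
$\gamma\ge1$. Write $\hb_\lambda$ for the estimator \eqref{eq:est} and
$\widehat{\mathcal M}_\lambda$ for its support, and define
\[
\SBIC_\lambda=k\,\tL(\hb_\lambda)+|\widehat{\mathcal M}_\lambda|\log N.
\]

\begin{theorem}\label{tm:2}
Suppose that (C0)--(C4) hold and that $k$ and $m$ are as in Theorem~\ref{tm:1}.
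If $\lambda_N\asymp(\log N)/N$, then $\lambda=\lambda_N$ satisfies both penalty
conditions of Theorem~\ref{tm:1}, and
\[
\rP\Big(\inf_{\lambda:\ \widehat{\mathcal M}_\lambda\ne\MT}\SBIC_\lambda
>\SBIC_{\lambda_N}\Big)\to1.
\]
\end{theorem}

Consequently, a minimizer of $\SBIC_\lambda$ selects the true model with
probability tending to one.

\section{Counterexamples}\label{sec:examples}

This section justifies the two corrections and is not used in the proofs. Both
examples satisfy all of the original conditions (C1)--(C5), which are recalled
in the Appendix.

\subsection{The Limiting Covariance}

Let $y=x_1+\varepsilon$, where $\bx=(x_1,x_2)^\top\sim\mathcal N(\bo,R)$ has
unit variances and correlation $\tau$ with $0<|\tau|<1$, and
$\varepsilon\sim\mathcal N(0,1)$ is independent of $\bx$. Take
$\mL(\bb;\bz)=(y-\bx^\top\bb)^2$ and $\mB=[-2,2]^2$. Then $V=2R$ and
$\Sigma=4R$. By Theorem~\ref{tm:1}, the limiting variance of
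$\sqrt N(\hat\beta_1-1)$ is $1+1/\alpha$, whereas the printed formula gives
$(1+1/\alpha)/(1-\tau^2)$.

\subsection{The Parameter Space}\label{sec:ex2}

Bounds on derivatives do not control the loss across a gap in $\mB$. To exploit
this, let $\bb_0=(2,0)^\top$ and $\mB=\mB_+\cup\mB_-$, where
$\mB_+=[1,3]\times[-1,1]$ and $\mB_-=-\mB_+$. Let $h$ be smooth, odd and
strictly increasing, with $h(t)=t$ on $[0,3]$ and $h(t)=4-e^{-t}$ for $t\ge4$.
Consider the following model and Gaussian quasi-likelihood loss:
\[
y=h(\bx^\top\bb_0)+\|\bx\|\eta,\qquad
\mL(\bb;\bz)=h(\bx^\top\bb)^2-2y\,h(\bx^\top\bb).
\]
Here $\eta$ is a uniform random sign independent of $\bx$. The vector $\bx$
equals $(1,0)^\top$, $(0,1)^\top$ or $(T,0)^\top$ with probability $1/3$ each,
where $\rP(T>t)=(t_0/t)^{5/4}$ for $t\ge t_0\ge4$.

For an observation of the third type, the derivative of order $\kappa\ge1$ is
$O(T^{\kappa+1}e^{-T})$ uniformly on $\mB$. Thus the derivatives of orders one
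to four are bounded, and we fix $t_0$ so large that Hessians of the third type
have norm at most $1/4$. Also $\E|y|<\infty$, the excess risk is at least
$\|\bb-\bb_0\|^2/3$, and $V$ and $\Sigma$ are positive definite because of the
first two types. Hence the original conditions hold.

Take $k=\lfloor N^{3/4}\rfloor$ and $m=\lfloor N^{1/4}\rfloor$, so that
$\alpha=1$. There is a constant $C_1>0$ such that, for all $\bb\in\mB_+$,
\[
\mL(-\beta_1,\beta_2;\bz)-\mL(\beta_1,\beta_2;\bz)
=4y\,h(x_1\beta_1)\le16\,(\|\bx\|\eta+C_1).
\]
Therefore $\tb_s\in\mB_-$ whenever $\sum_{i\in s}\|\bx_i\|\eta_i<-C_1k$. Since
$Nk^{-5/4}\to\infty$, the largest $\|\bx_i\|$ exceeds $C_1k$ with probability
tending to one. Its index belongs to some subsample with probability
$1-(1-k/N)^m\to1-e^{-1}$. Given the covariates and $\mS$, with probability at
least $1/4$ its sign is negative and the other terms of the first such subsample
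have a nonpositive sum. So some $\tb_s$ lies in $\mB_-$ with probability at
least $(1-e^{-1})/4-o(1)$.

By Chebyshev's inequality, with probability $1-O(m/k)$ at least a quarter of
every subsample is of the first type. Each $H_s$ is diagonal, and its first
entry then lies in $[1/4,2]$. On this event, every $s$ with $\tb_s\in\mB_-$
contributes at most $-3/(4m)$ to the first coordinate $\bar U_1$ of $\bar U$.
The other subsamples contribute $O_\rP(k^{-1/2})=o_\rP(1/m)$ in total, by
Lemma~\ref{lm:1} below applied to the convex set $\mB_+$. Hence
\[
\liminf_{N\to\infty}\ \rP\big(|\bar U_1|\ge N^{-1/4}/2\big)>0.
\]
Now let $\sqrt Na_w\toP0$. If $\hb$ were $\sqrt N$-consistent, the first-order
condition $2|(\bar H(\hb-\bb_0)-\bar U)_1|=\lambda w_1$ would hold with
probability tending to one. As $\bar H$ is bounded, this would force
$\bar U_1=O_\rP(N^{-1/2})$, a contradiction.

\section{Conclusion}\label{sec:conclusion}

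The oracle properties of subbagging variable selection follow from a quadratic
remainder bound for one subsample and a central limit theorem for a weighted
sum. The overlap between subsamples matters only through the weights. The
argument also identifies the correct limiting covariance, so standard errors for
the selected coefficients should be based on $\Psi$. Since the remainder bound
holds for any subsamples of size $k$ chosen independently of the data, other
such sampling designs can be studied by examining their weights alone.

\section*{Appendix: Technical Conditions}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator
norm of a matrix. For $\kappa\ge3$, $\nabla^\kappa\mL$ is the vector of all
$p^\kappa$ partial derivatives of order $\kappa$ with respect to $\bb$.

\begin{itemize}
\item[(C0)] Either $\mB$ is convex, or $\mL(\cdot;\bz)$ is almost surely the
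restriction to $\mB$ of a convex function.
\item[(C1)] The $\bz_i$ are independent copies of $\bz$, the set $\mB$ is
compact, and $\E\{\mL(\bb;\bz)\}$ has a unique minimizer $\bb_0$, which lies in
the interior of $\mB$.
\item[(C2)] The loss is measurable in $\bz$ and, almost surely, three times
continuously differentiable in $\bb$ on $\mB$.
\item[(C3)] The matrices $V$ and $\Sigma$ are finite and positive definite.
\item[(C4)] $\E\sup_{\bb\in\mB}\|\nabla^\kappa\mL(\bb;\bz)\|^2<\infty$ for
$\kappa=1,2,3$.
\end{itemize}

\noindent The original conditions of \citet{LLZ25} are (C1), (C3), the versions
of (C2) and (C4) with four derivatives, and a condition (C5) requiring finite
fourth moments of $\nabla\mL(\bb_0;\bz)$ and $\nabla^2\mL(\bb_0;\bz)$.

\section*{Supplementary Material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
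\renewcommand{\theHequation}{S.\arabic{equation}}
\renewcommand{\theHsubsection}{S.\arabic{subsection}}

\subsection{Two Lemmas}

Since $\bb_0$ is an interior minimizer and (C4) permits differentiation under
the expectation, we have $\E\{\nabla\mL(\bb_0;\bz)\}=\bo$.

\begin{lemma}\label{lm:1}
Under (C0)--(C4), there are a constant $C$ and a square-integrable random vector
$X(\bz)$ of finite dimension, neither depending on $N$ or $k$, with the
following property. Let $D_s=\|k^{-1}\sum_{i\in s}X(\bz_i)-\E X(\bz)\|$. Almost
surely, for every subsample $s$ and every minimizer $\tb_s$,
\begin{equation}\label{eq:key}
\|\Delta_s\|+\|H_s-V\|\le CD_s,\qquad \|H_s\Delta_s+g_s\|\le CD_s^2.
\end{equation}
Moreover, $\E D_s^2=k^{-1}\operatorname{tr}\Var\{X(\bz)\}$ for each $s\in\mS$.
\end{lemma}

\begin{proof}
The last assertion holds because $s$ consists of $k$ distinct indices chosen
independently of the data. For \eqref{eq:key}, suppose first that $\mB$ is
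convex. Put
\[
M(\bz)=\max_{1\le\kappa\le3}\sup_{\bb\in\mB}\|\nabla^\kappa\mL(\bb;\bz)\|,
\qquad F(\bb)=\E\{\mL(\bb;\bz)-\mL(\bb_0;\bz)\}.
\]
Then $\mL(\cdot;\bz)$ and $\nabla^2\mL(\cdot;\bz)$ are $M(\bz)$-Lipschitz. Let
$K=1+\E M(\bz)$, and let $v>0$ be the smallest eigenvalue of $V$. Choose
$0<r\le v/(8K)$ such that the closed ball of radius $r$ about $\bb_0$ lies in
$\mB$. The function $F$ is positive on the compact set
$A=\{\bb\in\mB:\|\bb-\bb_0\|\ge r\}$, so $A$ is covered by finitely many open
balls with centers $\bt_j\in A$ and radii $F(\bt_j)/(2K)$. Let $X(\bz)$ list the
entries of
\[
M(\bz),\qquad \nabla\mL(\bb_0;\bz),\qquad \nabla^2\mL(\bb_0;\bz),\qquad
\big(\mL(\bt_j;\bz)-\mL(\bb_0;\bz)\big)_j.
\]
Each entry is bounded by a multiple of $M(\bz)$ and is thus square integrable.
By construction, $\|g_s\|\le D_s$. Set
$\epsilon=\min\{1,\ v/4,\ \min_jF(\bt_j)/2\}$.

\emph{Case 1: $D_s\le\epsilon$.} The subsample mean of $M$ is at most $K$, so
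$\mL_s$ and $\nabla^2\mL_s$ are $K$-Lipschitz. If $\bb\in A$ lies in the $j$-th
ball, then
\[
\mL_s(\bb)-\mL_s(\bb_0)\ge F(\bt_j)-D_s-K\|\bb-\bt_j\|>0.
\]
Hence $\|\Delta_s\|<r$, and so $\nabla\mL_s(\tb_s)=\bo$. Taylor's formula for
$\nabla\mL_s$ around $\tb_s$, and the Lipschitz bound on the Hessian, give
\begin{equation}\label{eq:taylor}
\|H_s\Delta_s+g_s\|\le K\|\Delta_s\|^2,\qquad
\|H_s-V\|\le D_s+K\|\Delta_s\|.
\end{equation}
Insert these bounds into the identity
\begin{equation}\label{eq:id}
V\Delta_s=-g_s+(H_s\Delta_s+g_s)-(H_s-V)\Delta_s
\end{equation}
to get
$v\|\Delta_s\|\le D_s+(D_s+2Kr)\|\Delta_s\|\le D_s+(v/2)\|\Delta_s\|$.
Thus $\|\Delta_s\|\le2D_s/v$, and \eqref{eq:taylor} yields \eqref{eq:key}.

\emph{Case 2: $D_s>\epsilon$.} We always have
$\|\Delta_s\|\le\operatorname{diam}\mB$ and $\|H_s\|\le K+D_s$. So both
left-hand sides in \eqref{eq:key} are at most a constant times $1+D_s$. This
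suffices, because $1\le D_s/\epsilon\le D_s^2/\epsilon^2$.

If the loss is convex but $\mB$ is not, take $A$ to be the sphere
$\|\bb-\bb_0\|=r$. The Lipschitz bounds are then needed only on the closed ball,
where they hold. By convexity, the inequality $\mL_s>\mL_s(\bb_0)$ extends from
the sphere to all points of $\mB$ outside it. The rest is unchanged.
\end{proof}

\begin{lemma}\label{lm:2}
Under (C1)--(C4), if $k/N\to0$ and $\rho=km/N\to\alpha\in(0,\infty]$, then
$\sqrt N\,\bar g\tod\mathcal N\big(\bo,(1+1/\alpha)\Sigma\big)$.
\end{lemma}

\begin{proof}
Let $n_i$ be the number of subsamples that contain $i$. It is binomial with
parameters $m$ and $k/N$, hence with mean $\rho$, and
\[
\sqrt N\,\bar g=\sum_{i=1}^Nc_i\nabla\mL(\bb_0;\bz_i),\qquad
c_i=\frac{n_i}{\rho\sqrt N}.
\]
The binomial moments give
\[
\E\sum_ic_i^2=1+\frac{1-k/N}{\rho}\to1+\frac1\alpha,\qquad
\E\sum_ic_i^3\le\frac{\rho^3+3\rho^2+\rho}{\rho^3\sqrt N}\to0.
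\]
Next, $\sum_in_i^2=mk+2\sum_{\ell<\ell'}|s^{(\ell)}\cap s^{(\ell')}|$. Given one
subsample, the sizes of its overlaps with the others are independent, with a
hypergeometric law that does not depend on that subsample. So the overlap sizes
are pairwise independent, and each has variance at most $k^2/N$. It follows that
\[
\Var\Big(\sum_ic_i^2\Big)\le\frac{2m^2k^2/N}{\rho^4N^2}=\frac2{\rho^2N}\to0.
\]
Therefore $\sum_ic_i^2\toP1+1/\alpha$ and $\max_ic_i\toP0$.

Fix $t\in\mathbb R^p$, and let $\phi$ be the characteristic function of
$t^\top\nabla\mL(\bb_0;\bz)$. This variable is centered with variance
$t^\top\Sigma t$, so $\phi(c)=\exp\{-c^2t^\top\Sigma t/2+o(c^2)\}$ as $c\to0$.
Since $\mS$ is independent of the data,
\[
\E\big\{\exp(\mathrm i\sqrt N\,t^\top\bar g)\mid\mS\big\}
=\prod_{i=1}^N\phi(c_i)\toP\exp\big\{-(1+1/\alpha)\,t^\top\Sigma t/2\big\}.
\]
Bounded convergence and L\'evy's continuity theorem complete the proof.
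\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{tm:1}]
Averaging \eqref{eq:key} over $\mS$ and taking expectations gives
$\E\|\bar H-V\|=O(k^{-1/2})$ and $\E\|\bar U+\bar g\|=O(k^{-1})=o(N^{-1/2})$.
By Markov's inequality and Lemma~\ref{lm:2},
\begin{equation}\label{eq:limits}
\bar H\toP V,\qquad
\sqrt N\,\bar U\tod\mathcal N\big(\bo,(1+1/\alpha)\Sigma\big).
\end{equation}
We may thus work on the event that the eigenvalues of $\bar H$ are at least
$v/2$, on which the minimum in \eqref{eq:est} exists. Put $\bu=\hb-\bb_0$.

(1) The objective at $\hb$ is no larger than at $\bb_0$. By \eqref{eq:quad},
\[
\frac v2\|\bu\|^2
\le2\bu^\top\bar U+\sum_{j=1}^p\lambda w_j\big(|\beta_{0,j}|-|\hat\beta_j|\big)
\le\big(2\|\bar U\|+\sqrt{p_0}\,a_w\big)\|\bu\|,
\]
because the terms with $j>p_0$ are nonpositive. Hence $\bu=O_\rP(N^{-1/2})$.

(2) By (1), with probability tending to one, $\hb$ is interior to $\mB$ and its
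first $p_0$ coordinates are nonzero. Differentiating the objective in a nonzero
coordinate then gives
\begin{equation}\label{eq:foc}
2\,\big|(\bar H\bu-\bar U)_j\big|=\lambda w_j
\qquad\text{whenever }\hat\beta_j\ne0.
\end{equation}
If $\hat\beta_j\ne0$ for some $j>p_0$, this implies
$\sqrt Nb_w\le2\sqrt N\|\bar H\bu-\bar U\|$. The right-hand side is $O_\rP(1)$,
so the probability of this inequality tends to zero.

(3) By (2), $\bu^{(-\MT)}=\bo$ with probability tending to one. Then
\eqref{eq:foc} for $j\le p_0$ gives
\[
\bar H^{(\MT)}\sqrt N\,\bu^{(\MT)}=\sqrt N\,\bar U^{(\MT)}+o_\rP(1),
\]
and the assertion follows from \eqref{eq:limits} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:2}]
The identity \eqref{eq:id} and the bounds \eqref{eq:key} give
$\|V\Delta_s+g_s\|\le(C+C^2)D_s^2$. Averaging, we obtain
$\tb-\bb_0=-V^{-1}\bar g+O_\rP(k^{-1})=O_\rP(N^{-1/2})$. For
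$\lambda=\lambda_N$, it follows that $\sqrt Na_w=O_\rP(N^{-1/2}\log N)$ and
$(\sqrt Nb_w)^{-1}=O_\rP(1/\log N)$. Hence Theorem~\ref{tm:1} applies, and
$\widehat{\mathcal M}_{\lambda_N}=\MT$ with probability tending to one.

Work again on the event that the eigenvalues of $\bar H$ are at least $v/2$, and
let $\bb^*=\bb_0+\bar H^{-1}\bar U=\bb_0+O_\rP(N^{-1/2})$. By \eqref{eq:quad},
$\tL$ differs from $q(\bb)=(\bb-\bb^*)^\top\bar H(\bb-\bb^*)$ by a term free of
$\bb$. Also $k\,q(\hb_{\lambda_N})=O_\rP(k/N)=o_\rP(1)$. So, with probability
tending to one, simultaneously for all $\lambda$,
\[
\SBIC_\lambda-\SBIC_{\lambda_N}
\ge k\,q(\hb_\lambda)+\big(|\widehat{\mathcal M}_\lambda|-p_0\big)\log N-1.
\]
If $\widehat{\mathcal M}_\lambda$ strictly contains $\MT$, the right-hand side
is at least $\log N-1$. If it omits an index of $\MT$, the right-hand side is at
least $(kv/2)\min_{j\le p_0}(\beta_j^*)^2-p_0\log N-1$. Neither bound depends on
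$\lambda$, and both tend to infinity in probability.
\end{proof}

\end{document}
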